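# A Backtracking Algorithm with Schöning's Bound for k-SAT and Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized backtracking algorithm for $k$-SAT that attains the bound of Schöning's random walk. The algorithm never errs. Given a $k$-CNF formula with $n$ variables, $k\ge 3$, it returns either a satisfying assignment or a tree-like resolution refutation of expected size $O(n(2-2/k)^n)$. It is a slightly damped version of a branching process whose mean is exactly the random walk. A better start lowers the base strictly for every fixed $k\ge3$. In particular, every unsatisfiable 3-CNF formula has a tree-like resolution refutation of size $O(1.3303^n)$. These are the smallest upper bounds we know of on the resolution size of arbitrary $k$-CNF formulas in terms of $n$.

The method extends to constraint satisfaction problems (CSP) with $d\ge2$ values per variable and constraints of order $l\ge2$. Every unsatisfiable instance has a backtracking tree of size within a polynomial factor of $(d(1-1/l))^n$. We prove this in a weighted form that allows unequal domains and orders.

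## 1. Search Trees for k-SAT

Schöning [18] showed that a random walk solves $k$-SAT within a polynomial factor of $(2-2/k)^n$ steps. In his closing remarks he offered the walk as a response to a proposal of Pudlák [14]: find algorithms that are not versions of the Davis–Putnam procedure or of another known logical calculus. We ask whether his bound really lies outside these calculi. *Does every unsatisfiable $k$-CNF formula have a Davis–Putnam search tree of size about $(2-2/k)^n$?* We show that it does, and that the walk itself can be made to build the tree.

A *search tree* for a formula [3] is a decision tree over its variables in which each leaf names a clause falsified by the partial assignment leading to that leaf. Its *size* is the number of leaves. A search tree yields a tree-like resolution refutation with no more leaves (see [7, Theorem 2.1]).

In the table, an entry $c$ stands for a bound $c^{n+o(n)}$, and [*] marks this paper. The upper group consists of branching algorithms, some of which use rules beyond resolution. The middle group decides satisfiability but does not produce search trees.

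| 3-SAT | 4-SAT | 5-SAT | 6-SAT | method | ref. |
|---|---|---|---|---|---|
| 1.619 | 1.840 | 1.928 | 1.966 | branching | [11] |
| 1.505 | – | – | – | branching | [8] |
| 1.497 | – | – | – | branching | [17] |
| 1.476 | – | – | – | branching | [16] |
| | | | | | |
| 1.334 | 1.5 | 1.6 | 1.667 | local search | [18, 12] |
| 1.328 | 1.4986 | 1.5995 | 1.6665 | local search | [10] |
| 1.308 | 1.469 | 1.570 | 1.638 | guessing with inference | [13, 4] |
| | | | | | |
| 1.334 | 1.5 | 1.6 | 1.667 | search tree | [*], Section 2 |
| 1.3303 | 1.4986 | 1.5995 | 1.6665 | search tree | [*], Section 4 |

The closest earlier result is due to Bonacina and Talebanfard [2], who proved that search trees of size $2^{(1-\Omega(1/k))n}$ always exist. The zero-error algorithm of [6] has a bound of the same form. We share with [6] the idea of leaving a random set of variables unassigned and branching on all the others. Our way of splitting a clause comes from [11]. What we add is the coupling of these splits to the walk. In the other direction, the base of the worst-case tree size must tend to 2 as $k$ grows [15, 2].

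Subexponential algorithms for $k$-SAT have recently been announced (see the account in [9]), as have subexponential Frege refutations [19]. Resolution needs size $2^{\Omega(n)}$ unconditionally [20], so for resolution the base of the exponential remains the quantity to determine. Our improvement concerns this base, and not the running time of unrestricted algorithms.

## 2. The Algorithm

Let $F$ be a formula on the variables $1,\dots,n$ with at most $k$ literals per clause, where $n\ge k\ge3$. For each clause $C$ fix a set $V(C)$ of exactly $k$ variables that includes those of $C$. We write $a^v$ for the assignment $a$ with variable $v$ flipped.

A *state* is a pair $(a,T)$ of an assignment $a\in\{0,1\}^n$ and a set $T$ of variables. The *status* of a variable is *free* if it lies in $T$ and *fixed* otherwise. The state is responsible for the cube
$$Q(a,T)=\{b\in\{0,1\}^n : b_i=a_i \text{ for all } i\notin T\}.$$
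The values of $a$ on free variables serve only to guide the search.

We use a parameter $0<\theta<1$, to be chosen later, and put
$$p=\frac{\theta}{k-1},\qquad q=\frac{2p}{1+p},\qquad B=\frac{2}{1+p}.$$
Thus $p\le 1/2$ and $q\le 2/3$. All random choices below are independent.

```
Seed(i), applied to a state (a,T) in which i is free:
    With probability q: redraw a_i uniformly and return this one state
    Otherwise: make i fixed and return two states, with a_i = 0 and a_i = 1

Search(a,T):
    If a satisfies F: output a and halt the whole algorithm
    Let C be the first clause that a falsifies
    Choose j in V(C) uniformly at random
    If j is free:
        With probability θ: call Search(a^j, T)                    (flip)
        Otherwise: call Search on each state returned by Seed(j)   (seed)
    If j is fixed:                                                 (split)
        For each free v in V(C):
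            Obtain T' from T by making v fixed and by drawing a new
                status for j and for each u in V(C) with u < v
                (free with probability p, fixed otherwise)
            Call Search(a^v, T')

Main:
    Begin with one state in which all variables are free
    For i = 1,...,n: replace each state by the result of Seed(i)
    Call Search on each resulting state
    If all calls return: report that F is unsatisfiable
```

A split may turn fixed variables back into free ones. This only enlarges the cube handed to a recursive call, and it keeps the statuses independent, which the analysis needs.

First we extract the search tree. We claim that when Search$(a,T)$ returns, there is a decision tree, possibly with repeated queries, that leads every $b\in Q(a,T)$ to a clause falsified by $b$. The tree has one leaf for each split made during the call. We use induction on the recursion.

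- A flip, or a seed that returns one state, does not change the cube. Use the tree of the recursive call.
- For a seed that returns two states, query $j$ and attach the two trees.
- For a split, query the free variables of $V(C)$ in increasing order. If all answers agree with $a$, then $b$ agrees with $a$ on $V(C)$, and we place a leaf labelled $C$. Otherwise stop at the first $v$ with $b_v\ne a_v$ and attach the tree of the call made for $v$.

In the last case we must check that $b\in Q(a^v,T')$. The assignments $b$ and $a^v$ agree at $v$. They agree at every variable that was fixed in $(a,T)$, including $j$. They also agree at every free $u<v$ in $V(C)$, by the choice of $v$. These variables include all those outside $T'$, so the claim follows.

The seeds in Main are handled in the same way. If the algorithm reports unsatisfiability, we therefore obtain a tree that is correct on all of $\{0,1\}^n$. Remove each repeated query by keeping only the branch consistent with the earlier answer. The clause at a remaining leaf is falsified by every extension of the path to it, and hence by the path itself. So we have a search tree whose size is at most the number of calls to Search.

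In particular, the algorithm never gives a wrong answer. It can be run as an ordinary backtracking procedure by executing Main depth first, carrying the current path along, and skipping inconsistent branches.

Next we count the calls. For this purpose let a call that finds a satisfying assignment simply return, which can only increase the count. Put
$$\mu(T)=p^{|T|}(1-p)^{n-|T|}.$$
Call a random multiset of states *balanced with weight* $g$ if the expected number of copies of each state $(a,T)$ is $g(a)\mu(T)$. Its expected size is then $\sum_a g(a)$.

For each value $c\in\{0,1\}$, Seed$(i)$ returns on average

- $q/2=p/(1+p)$ states with $a_i=c$ and $i$ free, and
- $1-q=(1-p)/(1+p)$ states with $a_i=c$ and $i$ fixed.

These expectations multiply over the variables. Hence the states produced by Main are balanced with the constant weight $g_0(a)=(1+p)^{-n}$, and their expected number is $B^n$.

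Now fix a non-satisfying assignment $a$, draw $T$ from $\mu$, and consider the calls made directly by Search$(a,T)$. The clause $C$ depends only on $a$. Fix $v\in V(C)$.

*Flips.* Variable $v$ is flipped with probability $\frac{\theta}{k}\,p$. The new assignment is $a^v$, and $v$ is free. The other statuses were not inspected, so they are still independent, each free with probability $p$.

*Splits.* Fix $j\in V(C)\setminus\{v\}$. A split at $j$ makes a call for $v$ exactly when $j$ is chosen, $j$ is fixed and $v$ is free. This has probability $\frac1k(1-p)p$. The new assignment is $a^v$, and $v$ is fixed. The event involves only the old statuses of $j$ and $v$, and the status of $j$ is drawn anew. So again all statuses other than that of $v$ are independent, each free with probability $p$. Summing over the $k-1$ choices of $j$ gives
$$\frac{k-1}{k}\,p\,(1-p)=\frac{\theta}{k}\,(1-p).$$

Flips and splits thus supply the two statuses of $v$ in the proportion $p:(1-p)$. Together they contribute $\frac{\theta}{k}\mu(T')$ to each state $(a^v,T')$.

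*Seeds.* Seed$(v)$ is applied with probability $\frac1k p(1-\theta)$. By the computation for Seed above, it contributes $\frac{(1-\theta)q}{2k}\mu(T')$ to each of the states $(a,T')$ and $(a^v,T')$.

By linearity of expectation, the calls at each recursion depth $t$ are balanced, with weights $g_t$ satisfying
$$g_{t+1}=g_tP,\qquad P=\theta\,W+(1-\theta)\,q\,\frac{W+\mathrm{Id}}{2}.\tag{1}$$
Here $W$ is the transition matrix that flips a uniformly random variable of $V(C)$, and the rows of $P$ at satisfying assignments are set to zero.

For clauses with exactly $k$ literals, $W$ is Schöning's walk. At $\theta=1$, equation (1) therefore says that the expected number of calls at depth $t$ with assignment $a$ equals $B^n$ times the probability that the walk, started uniformly and killed after reaching a solution, is at $a$ at time $t$. This is a many-to-one formula in the sense of branching processes.

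For $\theta<1$ the process dies out. Each row of $P$ has sum at most
$$\lambda=\theta+(1-\theta)q=1-(1-\theta)(1-q)\le 1-\frac{1-\theta}{3}.$$
Summing the geometric series, we find that for any balanced start with weight $g$,
$$\mathbf E[\text{number of calls}]\le\frac{3}{1-\theta}\sum_a g(a).\tag{2}$$
Now choose $\theta=1-1/n$. By Bernoulli's inequality,
$$B^n=\Big(2-\frac2k\Big)^n\Big(1-\frac1{kn}\Big)^{-n}\le\frac32\Big(2-\frac2k\Big)^n.$$
Each call takes polynomial time, and Main applies Seed at most $nB^n$ times on average. We have proved the following.

**Theorem 1.** *Let $n\ge k\ge 3$. On every $k$-CNF formula with $n$ variables, the algorithm halts with probability 1 and returns a satisfying assignment or a search tree. The expected number of calls to Search, and hence the expected size of the tree, is at most*
$$4.5\,n\,(2-2/k)^n .$$
*The expected running time is within a polynomial factor of this bound.*

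The recursion reaches depth $6n^2$ with probability at most $B^n\lambda^{6n^2}\le e^{-n}$. Except with this probability, the working space is polynomial.

The quantity $1/(k-1)$ has an exact meaning for search trees. Let $F$ be unsatisfiable, and let $L(F,a,T)$ be the least size of a search tree for $F$ after the variables outside $T$ have been set according to $a$. If $p<1/(k-1)$, apply (2) with $\theta=(k-1)p$ and with weight 1 at the single assignment $a$. This bounds the expectation of $L$ by a constant.

For $p\ge 1/(k-1)$ there is no such constant. Take as variables the nodes of a complete $(k-1)$-ary tree of height $H$. One clause says that the root is true. For each node $u$, a clause $K_u$ says that $u$ is false or some child of $u$ is true. This $k$-CNF formula is unsatisfiable.

Let $a=0\dots0$, and suppose the whole path from the root to $u$ is free. Then $Q(a,T)$ contains the assignment that is true exactly on this path. That assignment falsifies only $K_u$, so each such $u$ needs a leaf of its own. The expected number of such nodes is $\sum_{i=0}^H(k-1)^ip^{i+1}\ge(H+1)p$.

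**Theorem 2.** *Fix $k\ge3$ and $0<p<1$, and let $T$ contain each variable independently with probability $p$. If $p<1/(k-1)$, then for every unsatisfiable $k$-CNF formula $F$ and every assignment $a$,*
$$\mathbf E\,L(F,a,T)\le\frac{3}{1-(k-1)p}.$$
*If $p\ge1/(k-1)$, this expectation is unbounded as $F$ and $a$ vary.*

## 3. Constraint Satisfaction Problems

Now let variable $i$ have a domain of $d_i\ge2$ values, and let $d=\max_i d_i$ and $n\ge2$. Each constraint depends on a nonempty set of variables, its *scope*, and can be evaluated in polynomial time. Its *order* is the size of its scope. A query in a search tree now has one branch per value. Each leaf names a constraint violated by every assignment that reaches it.

In place of a common bound on the order we use weights $w_1,\dots,w_n$ with
$$0<w_i\le 1-\frac1{d_i},\qquad w(V):=\sum_{i\in V}w_i\le1\quad\text{for every scope }V.\tag{3}$$
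If all constraints have order at most $l$, where $l\ge2$, then $w_i=1/l$ is such a choice. Keep $\theta=1-1/n$ and define
$$p_i=\frac{\theta\,w_i}{(d_i-1)(1-w_i)},\qquad B_i=\frac{d_i}{1+(d_i-1)p_i}=\frac{d_i(1-w_i)}{1-w_i/n},\qquad q_i=p_iB_i .$$
By (3) we have $p_i\le\theta$, so $B_i\ge1$. Moreover,
$$1-q_i=(1-p_i)\frac{B_i}{d_i}\ge(1-p_i)(1-w_i)\ge\frac1{nd}.\tag{4}$$
The distribution $\mu$ now makes variable $i$ free with probability $p_i$.

With probability $q_i$, Seed$(i)$ redraws $a_i$ uniformly. Otherwise it returns $d_i$ states in which $i$ is fixed, one for each value. For each value it thus returns, on average, $p_iB_i/d_i$ states with $i$ free and $(1-p_i)B_i/d_i$ states with $i$ fixed. So Main produces a balanced multiset of expected size
$$\prod_iB_i\le\Big(1-\frac1n\Big)^{-n}\prod_i d_i(1-w_i)\le4\prod_i d_i(1-w_i).$$

In Search, let $V$ be the scope of the first constraint that $a$ violates. Choose $j\in V$ with probability
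$$\pi_j=\frac{w_j}{Z(1-p_j)},$$
where $Z$ makes these numbers sum to 1. Put $\theta_j=\theta\,\dfrac{w(V)-w_j}{1-w_j}$, which lies in $[0,\theta]$.

- If $j$ is free, then with probability $\theta_j$ change $a_j$ to a uniformly random other value. Otherwise apply Seed$(j)$. Call Search on each resulting state.
- If $j$ is fixed, make one call for each free $v\in V$ and each value $c\ne a_v$. In this call $v$ is fixed at $c$. The statuses of $j$ and of the variables $u<v$ in $V$ are drawn anew according to $\mu$.

The search tree is extracted exactly as in Section 2.

To verify balance, fix $a$, a variable $v\in V$ and a value $c\ne a_v$, and draw $T$ from $\mu$. Put $\kappa_v=\pi_v\theta_v/(d_v-1)$. The first rule changes $a_v$ to $c$ without seeding, leaving $v$ free, with probability $\kappa_vp_v$. The second rule makes a call with $v$ fixed at $c$ with probability
$$p_v\sum_{j\in V\setminus\{v\}}\pi_j(1-p_j)=\frac{p_v\,(w(V)-w_v)}{Z}=\kappa_v(1-p_v).$$
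In both cases the other statuses are distributed according to $\mu$, for the same reasons as before. So these calls are balanced, with weight $\kappa_v$ for each of the $d_v-1$ values $c$. The calls that come from Seed$(v)$ are also balanced, with total weight $\pi_vp_v(1-\theta_v)B_v=\pi_v(1-\theta_v)q_v$.

The expected number of direct calls is therefore
$$\sum_{v\in V}\pi_v\big(\theta_v+(1-\theta_v)q_v\big)=1-\sum_{v\in V}\pi_v(1-\theta_v)(1-q_v)\le1-\frac1n\min_i(1-q_i).$$
By (4), the resulting geometric series has sum at most $dn^2$.

Suppose in particular that all $d_i=d$ and all $w_i=1/l$, with $(d,l)\ne(2,2)$. Then $p_i\le1/2$ and $w_i\le1/2$. Now (4) gives $1-q_i\ge1/4$, and the sum is at most $4n$.

**Theorem 3.** *Given a CSP with $n\ge2$ variables and weights satisfying (3), the algorithm returns a solution or a search tree with probability 1. The expected number of calls, and hence the expected size of the tree, is at most*
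$$4\,d\,n^2\prod_{i=1}^n d_i(1-w_i).$$
*If every variable has $d\ge2$ values and every constraint has order at most $l$, where $l\ge2$ and $(d,l)\neq(2,2)$, then the weights $1/l$ give the bound*
$$16\,n\,\big(d(1-1/l)\big)^n .$$

For 2-CNF formulas the first bound is $8n^2$. For a CNF formula with clauses of arbitrary lengths it gives $8n^2\prod_i(2-2/l_i)$, where $l_i\ge2$ bounds the lengths of the clauses containing variable $i$. A long clause thus affects only the factors of its own variables.

## 4. A Better Start

Hofmeister, Schöning, Schuler and Watanabe [5] improved the walk for 3-SAT by drawing the initial assignment non-uniformly on a family of disjoint clauses. Liu [10, Lemma 5.1 and Theorem 5.2] treated general $k$. The weight $h$ below and the case distinction at the end of this section are theirs. To use them here, we must produce a balanced multiset with weight $h$ *by a decision tree*.

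Fix $k\ge3$, take $p,q,B$ from Section 2 with $\theta=1-1/n$, and put $\tau=1-q=(1-p)/(1+p)$. Consider a clause on $k$ distinct variables, with the values renamed so that only $0^k$ falsifies it. For $x\in\{0,1\}^k$ with $|x|$ ones, let
$$h(x)=\frac{1-(-p)^{|x|}}{(1+p)^k}\ge0 .$$
Since $p\le1/(k-1)$,
$$\sum_xh(x)=B^k\Big(1-\Big(\frac{1-p}2\Big)^k\Big)\le\gamma_kB^k,\qquad\text{where }\gamma_k=1-\Big(\frac{k-2}{2k-2}\Big)^k<1.\tag{5}$$

Say that a subcube $Q$ of $\{0,1\}^k$ has *type* $(i,j)$ if it fixes $i$ variables at 0 and $j$ variables at 1. Let $f=k-i-j$. In a balanced multiset with weight $h$, the expected number of states with cube $Q$ must be
$$I(Q)=p^f(1-p)^{k-f}\sum_{x\in Q}h(x)=q^f\tau^{k-f}-\tau^kp^f(-p)^j\ \ge0.$$
Introduce the polynomials
$$U=q+\tau X+\tau Y,\qquad R=p+X-pY,\qquad S=(1+p)X.$$
Then $\sum_QI(Q)X^iY^j=U^k-\tau^kR^k$. The only cube of type $(k,0)$ is $\{0^k\}$, and $I(\{0^k\})=0$. A leaf with this cube falsifies the clause and needs no state, so we may add any nonnegative multiple of $X^k$. We prescribe the expected numbers of leaves of each type by the coefficients of
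$$\Lambda=U^k-\tau^kR^k+\tau^kS^k,$$
which are nonnegative. Since $U-1=\tau(X+Y-1)$ and $S-R=p(X+Y-1)$,
$$\Lambda=1+(X+Y-1)\,G,\qquad G=\tau\sum_{s=0}^{k-1}U^s+p\,\tau^k\sum_{s=0}^{k-1}R^sS^{k-1-s}.\tag{6}$$

We check that $G$ also has nonnegative coefficients. A negative coefficient of $R^sS^{k-1-s}$ belongs to a monomial containing $Y$, which requires $s\ge1$. Its absolute value is at most $p(1+p)^{k-1-s}$ times the coefficient of that monomial in $(p+X+Y)^{k-1}$. Furthermore,
$$\sum_{s=1}^{k-1}p(1+p)^{k-1-s}=(1+p)^{k-1}-1\le e-1.$$
As $\tau p\le q$, we have $\tau^{k-1}(p+X+Y)^{k-1}\le U^{k-1}$ coefficientwise. The negative contributions to $G$ are thus bounded coefficientwise by $p(e-1)\,\tau U^{k-1}$. Since $p(e-1)<1$, the term $\tau U^{k-1}$ of the first sum in (6) outweighs them.

Let $N=G+\Lambda$. By (6), $N=1+(X+Y)G$. We denote coefficients by subscripts and grow a random decision tree from the full cube. A node of type $(i,j)$ queries a uniformly random unqueried variable with probability $G_{ij}/N_{ij}$, and otherwise becomes a leaf. No query is requested when $i+j=k$, because $G$ has degree at most $k-1$.

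We have $N_{00}=1$, and $N_{ij}=G_{i-1,j}+G_{i,j-1}$ for $i+j>0$. By induction on $i+j$, the expected number of nodes of type $(i,j)$ is $N_{ij}$. In particular, types with $N_{ij}=0$ never occur. The expected number of leaves of type $(i,j)$ is $N_{ij}-G_{ij}=\Lambda_{ij}$.

The construction is symmetric in the variables, so each cube $Q\ne\{0^k\}$ is a leaf with probability $I(Q)$. At such a leaf choose $x\in Q$ with probability proportional to $h(x)$, and return the state with assignment $x$ and cube $Q$. The returned states are balanced with weight $h$, and their cubes cover every assignment that satisfies the clause.

Now greedily choose a maximal family of variable-disjoint clauses of length $k$ in $F$, say $m$ of them. There are two ways to continue.

1. In Main, use the random tree on each of the $m$ clauses, and use Seed on the other variables. The expectations multiply, so by (5) the start is balanced with expected size at most $\gamma_k^mB^n$. Each of these operations returns at least one state and creates at most one falsified leaf. Hence the number of operations, and of such leaves, is at most $n$ times the final number of states. By (2), the expected time and tree size are within a polynomial factor of $\gamma_k^m(2-2/k)^n$.

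2. Branch on all variables of the $m$ clauses, one clause at a time, closing each branch that falsifies the clause. This leaves $(2^k-1)^m$ branches. By maximality, each carries a $(k-1)$-CNF formula with $n-km$ variables, which we treat recursively.

Define $c_2=1$, and for $k\ge3$ let
$$\nu_k=\frac{\ln\big((2-2/k)/c_{k-1}\big)}{\ln\big((2^k-1)/(\gamma_k\,c_{k-1}^{\,k})\big)},\qquad c_k=\Big(2-\frac2k\Big)\gamma_k^{\nu_k}.\tag{7}$$
Inductively $c_{k-1}\le2-2/(k-1)$, so $c_{k-1}^{\,k}<2^k/e<2^k-1$. Therefore $\nu_k>0$ and $c_k<2-2/k$.

Assume that $(k-1)$-CNF formulas can be handled with base $c_{k-1}$. For $k=3$ this follows from Theorem 3. If $m\ge\nu_kn$, the first way costs at most $c_k^n$, up to a polynomial factor. If $m<\nu_kn$, the second way costs, up to a polynomial factor,
$$c_{k-1}^{\,n}\Big(\frac{2^k-1}{c_{k-1}^{\,k}}\Big)^m\le c_{k-1}^{\,n}\Big(\frac{2^k-1}{c_{k-1}^{\,k}}\Big)^{\nu_kn}=c_k^{\,n},$$
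where the equality is (7).

**Theorem 4.** *For every fixed $k\ge3$, the constant $c_k$ in (7) is smaller than $2-2/k$. Every unsatisfiable $k$-CNF formula with $n$ variables has a search tree, and hence a tree-like resolution refutation, of size at most $n^{O(1)}c_k^{\,n}$. A randomized algorithm finds a refutation in expected time within a polynomial factor of $c_k^{\,n}$.*

The first values, rounded up, are as follows.

| | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|
| $2-2/k$ | 1.3334 | 1.5 | 1.6 | 1.6667 |
| $c_k$ | 1.3303 | 1.4986 | 1.5995 | 1.6665 |

A $k$-CNF formula with a tree-like refutation of size $s$ has a refutation whose clauses have at most $k+\log_2s$ literals [1]. So every unsatisfiable 3-CNF formula can be refuted with clauses of at most $0.412\,n+O(1)$ literals.

## 5. Summary

The bound of the random walk is attained by backtracking, both for $k$-SAT and for general constraint satisfaction. For each fixed $k\ge3$, backtracking achieves a strictly smaller base. The usual analysis of the walk follows the Hamming distance to a solution, and so has nothing to measure on an unsatisfiable formula. Here a random set of free variables takes the place of that distance. Flipping free variables and splitting at fixed ones preserves the distribution of this set, and the walk appears as the mean of the search.

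We do not claim that the bases $c_k$ are optimal. In particular, we do not know whether search trees can always reach the smaller bases of [13]. Our trees are also constructed with randomness, so the question from [7] of a deterministic construction of resolution refutations in time $2^{(1-\Omega(1/k))n}$ is not settled here.
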